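# Low Regret Does Not Certify Strategy-Proofness in Multi-Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Narasimhan and Parkes [2018] train neural networks to locate $K$ facilities on a line, and take small expected ex post regret as evidence that a network is essentially strategy-proof. We ask how much the agents must lose when a network with regret $\eta$ is replaced by an exactly strategy-proof mechanism. For $n>K\ge4$ and i.i.d. uniform peaks, we construct networks, of unrestricted width, for which the loss exceeds every power of $\eta$. If $K$ is at least about $2\log_2\log_2(1/\eta)$, the loss can be $\Omega(n^{-3}\log^{-4}(1/\eta))$. For suitable $n$, odd $K\ge5$ and mildly correlated peaks, we obtain similar gaps in the optimal social cost. In contrast, for one facility and uniform peaks, every network is within $O(n^3\eta)$ of a generalized median rule.

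## 1 Introduction

Strategy-proof mechanisms for locating several facilities have no known general description. This makes it attractive to search for mechanisms by machine learning, and to enforce incentives through a penalty. The *RegretNet-nm* framework of Golowich *et al.* [2018] does this with ReLU networks, penalizing the expected gain from an agent's best misreport. The trained networks keep a small positive regret, and are then compared with exactly strategy-proof benchmarks.

The natural way to strengthen this approach would be a repair theorem. It would say that a network with regret $\eta$ can be replaced by a strategy-proof mechanism at a cost of $\mathrm{poly}(n,K)\cdot\eta^{c}$ to the agents, for some $c>0$. Polynomial statements of this kind hold for voting with unrestricted preferences [Mossel and Rácz, 2015].

We show that no such theorem holds for multi-facility location. Our results are as follows:

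- For fixed $n>K\ge4$ and i.i.d. uniform peaks, there are networks with regret at most $\eta$ whose repair costs at least $\exp(-O(\sqrt{\log(1/\eta)}))$ (Section 4). This includes $n=5$, $K=4$, one of the settings in the experiments of Golowich *et al.*
- For the same distribution and $n>K\ge4$, the repair cost can be $\Omega(n^{-3}\log^{-4}(1/\eta))$ for every $\eta$ between $2^{-2^{\lfloor K/2\rfloor}}$ and $1/16$ (Section 4). Exponentially small regret is therefore compatible with inverse-polynomial distance from all strategy-proof mechanisms. Both bounds hold even if the replacement may be randomized.
- Small regret can also buy social cost (Section 5). For $K=2k-1\ge5$ and $n=24k$, there is a distribution within a factor 2 of a product distribution on which a network with regret at most $2^{-2^{k-1}}$ beats every deterministic zero-regret mechanism by $\Omega(k^{-4}2^{-k})$. Already for $K=5$, no power of the regret bounds this advantage over such distributions.
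- For $K=1$ and uniform peaks, every network can be repaired at cost $O(n^3\eta)$ (Section 6).

The examples rest on one idea. An agent is promised a facility at her peak whenever the other agents' reports pass a test. Regret arises only if $K+1$ promises fall due together. We choose tests for which this almost never happens, although every promise takes part in one such conflict. A strategy-proof mechanism that breaks a promise at the conflict must also break it at all nearby reports of that agent.

### 1.1 Related Work

Regret-based training was introduced for auctions by Dütting *et al.* [2019]. Thach *et al.* [2025] use empirical regret to select facility location mechanisms written by language models. We know of no earlier superpolynomial separation between regret and distance to strategy-proofness in facility location.

The closest results of this type are the quantitative Gibbard–Satterthwaite theorems [Friedgut *et al.*, 2011; Mossel and Rácz, 2015]. With payments, Conitzer *et al.* [2020] turn low-regret mechanisms into Bayesian incentive compatible ones, and give upper and lower bounds on the revenue lost when welfare must be preserved. Milionis and Pires [2026] study property testing of incentive compatibility for single-parameter allocation.

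Using progression-free sets to make conflicts rare but expensive to remove is the idea of Ruzsa and Szemerédi [1978], which Alon [2002] applied to property testing. Tests that see every input except one come from multiparty communication [Chandra *et al.*, 1983]. Lemma 2(b) adapts the missing-column idea of Grolmusz [1994], which Ada *et al.* [2015] connected to corners over $\mathbb F_2^m$. Our contribution is to realize these structures by continuous facility location mechanisms, with incentives controlled for every misreport.

Lemma 5 is a version, for a non-product measure, of the directed Poincaré inequality of Fei and Ferreira Pinto [2025]. Its proof uses a discrete Bochner argument in the style of Boudou *et al.* [2006].

## 2 Preliminaries

There are $n$ agents with peaks $x=(x_1,\dots,x_n)\in[0,1]^n$, drawn from a distribution $\mathcal D$. We say that peaks are *uniform* if they are i.i.d. uniform on $[0,1]$. A mechanism is a measurable map $f:[0,1]^n\to[0,1]^K$. Agent $i$ has cost $c_i(f,x)=\min_j|x_i-f_j(x)|$, and the social cost is $\mathrm{sc}(f)=\mathbb E[\frac1n\sum_ic_i(f,x)]$. Her expected ex post regret is
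$$\mathrm{rgt}_i(f)=\mathbb E\Big[c_i(f,x)-\inf_{x_i'}\min_j|x_i-f_j(x_i',x_{-i})|\Big],$$
and $\mathrm{rgt}(f)=\max_i\mathrm{rgt}_i(f)$.

A mechanism is *strategy-proof* if no misreport lowers an agent's cost at any profile. We write $\mathcal M_{sp}$ for this class. Since each of two types may report the other, every $g\in\mathcal M_{sp}$ satisfies
$$|c_i(g,x)-c_i(g,(x_i',x_{-i}))|\le|x_i-x_i'|.\tag{1}$$

**Definition 1** (Repair cost). *The repair cost of $f$ is*
$$\mathrm{rep}(f)=\inf_{g\in\mathcal M_{sp}}\mathbb E\Big[\frac1n\sum_i\big(c_i(g,x)-c_i(f,x)\big)_+\Big].$$

Only harm to agents is charged. In particular, $\mathrm{rep}(f)\le\mathbb E\|f-g\|_\infty$ for every $g\in\mathcal M_{sp}$, so our lower bounds also apply to the distance between facility locations.

A *network* is a mechanism computed by a fully connected ReLU network with offsets. We allow any width, and four hidden layers suffice throughout. Networks approximate every continuous mechanism uniformly [Leshno *et al.*, 1993], with one layer used to clip the outputs to $[0,1]$. A uniform error of $\epsilon$ changes costs by at most $\epsilon$ and regret by at most $2\epsilon$.

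Discontinuous mechanisms need more care, because smoothing a jump makes intermediate locations available to a manipulator. Let $I_{ij}(x_{-i})$ be the smallest closed interval containing $f_j(x_i',x_{-i})$ for all $x_i'$. The *interval regret* is
$$\overline{\mathrm{rgt}}_i(f)=\mathbb E\big[c_i(f,x)-\min_j\mathrm{dist}(x_i,I_{ij}(x_{-i}))\big].$$

**Lemma 1.** *Let peaks be uniform, and let $f$ be affine on each of finitely many polyhedral pieces. For every $\epsilon>0$ there is a network $f'$ with $\mathbb E\|f-f'\|_\infty\le\epsilon$ and $\mathrm{rgt}_i(f')\le\overline{\mathrm{rgt}}_i(f)+\epsilon$ for all $i$.*

*Proof.* Let $\tilde f(x)=\mathbb E_\xi f(x+\xi\bmod1)$, with $\xi$ uniform on $[0,\rho]^n$. This mechanism is continuous. Average the endpoints of $I_{ij}$ in the same way. The resulting interval does not depend on $x_i$, and contains $\tilde f_j(x_i',x_{-i})$ for every $x_i'$. As $\rho\to0$, all the averages converge in $L^1$ to the original functions. Hence $\limsup\mathrm{rgt}_i(\tilde f)\le\overline{\mathrm{rgt}}_i(f)$. Now approximate $\tilde f$ uniformly. ∎

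## 3 Corner-Free Sets and Strategy-Proofness

Let $k\ge3$, and let $\Gamma$ be a finite abelian group with $|\Gamma|\ge3$. For $z\in\Gamma^k$ put $\sigma=\sum_iz_i$. Let $z^{(i)}$ be the zero-sum vector obtained by replacing $z_i$ with $z_i-\sigma$. It does not depend on $z_i$.

**Definition 2** (Corner-free sets). *A set $A$ of zero-sum vectors in $\Gamma^k$ is corner-free if $z^{(1)},\dots,z^{(k)}\in A$ implies $\sigma=0$. Its density $\beta$ is the fraction of zero-sum vectors that it contains.*

We use the theorem of Behrend [1946] and Rankin [1961]. For each $k\ge3$ there is a constant $C_k$ such that, for all $N\ge2$, some $B\subseteq\{1,\dots,N\}$ of size at least $N\exp(-C_k(\log N)^{1/\lceil\log_2k\rceil})$ contains no nonconstant $k$-term arithmetic progression.

**Lemma 2.** *There are corner-free sets in $\Gamma^k$ with*

*(a) $|\Gamma|=2N$ and $\beta\ge\frac12\exp(-C_k(\log N)^{1/\lceil\log_2k\rceil})$, for any $N\ge2$;*

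*(b) $|\Gamma|=2^m$ and $\beta\ge1/(11km)$, where $m=2^{k-1}$.*

*Proof.* (a) Take $\Gamma=\mathbb Z_{2N}$, and let $A$ consist of the zero-sum vectors with $\sum_jjz_j\in B$. This linear form maps the zero-sum vectors onto $\Gamma$, so $\beta=|B|/2N$. Its values at $z^{(1)},\dots,z^{(k)}$ form a progression modulo $2N$ with difference $-\sigma$. A modular progression inside $\{1,\dots,N\}$ is an integer progression. So if all the values lie in $B$, then $\sigma=0$.

(b) Take $\Gamma=\mathbb F_2^m$ and view $z$ as a $k\times m$ matrix. It is zero-sum exactly when all columns have even weight. Passing to $z^{(i)}$ adds the unit vector $e_i$ to every odd column.

Let $\lambda=(1,\dots,1,1-k)$. For $w:\mathbb F_2^k\to\mathbb R$ define $(Tw)(c)=\sum_i\lambda_iw(c+e_i)$. The character indexed by $S\subseteq[k]$ is an eigenvector of $T$ with eigenvalue $-2\sum_{i\in S}\lambda_i$. This is zero for $S=\emptyset$ and $S=[k]$, and otherwise at least 2 in absolute value.

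Let $h$ equal $0$ on even vectors, $1-m$ at $e_1$, and $1$ on the other $m-1$ odd vectors. Then $h$ is orthogonal to the kernel of $T$. Hence $h=Tw$ for some $w$ with
$$\sum_cw(c)^2\le\tfrac14\sum_ch(c)^2=\tfrac14m(m-1).$$

Let $W(z)$ be the sum of $w$ over the columns of $z$. A random zero-sum matrix has no zero column with probability $(1-1/m)^m\ge1/4$. Given this event, the columns are independent and uniform on $m-1$ vectors, so $W$ has variance at most $m^2/4$. By Chebyshev's inequality, $W$ lies within $m$ of its mean with conditional probability at least $3/4$. Some interval $J$ of length $1/k$ therefore has conditional probability at least $3/(8km)$. Let $A$ consist of the zero-sum matrices with no zero column and with $W\in J$. Then $\beta\ge3/(32km)\ge1/(11km)$.

Suppose that all $z^{(i)}$ lie in $A$. No column of $z$ equals $e_1$, since $z^{(1)}$ has no zero column. So the number of odd columns of $z$ equals
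$$\sum_i\lambda_iW(z^{(i)})=\sum_{i<k}\big(W(z^{(i)})-W(z^{(k)})\big)\le\frac{k-1}{k}<1.$$
Thus $\sigma=0$. ∎

We now hide group elements in the peaks. Fix a corner-free set $A$, with $k\le K+1\le n$, and number the elements of $\Gamma$ as $0,\dots,|\Gamma|-1$. Give each agent $i\le K+1$ a *label* $z_i\in\Gamma$ and the peak
$$x_i=\bar x_i+\theta z_i/|\Gamma|,\tag{2}$$
where $\theta>0$ is small. Put $\hat z=(z_1+z_{k+1}+\dots+z_{K+1},\,z_2,\dots,z_k)$, and let $\sigma$ be the sum of all labels.

Agent $i\le k$ is *marked* if $\hat z^{(i)}\in A$. Agents $k+1,\dots,K+1$ are marked when agent 1 is. No agent's label affects her own mark. For independent uniform labels, each of these agents is marked with probability $\beta$. Agents $1,\dots,k$ are all marked exactly when $\hat z\in A$. We call this event a *conflict*, and it has probability $\beta/|\Gamma|$.

**Lemma 3.** *Fix $\bar x_1,\dots,\bar x_{K+1}$, with minimum pairwise distance $\Delta$, and fix the peaks of any other agents. If $g$ satisfies (1) on the profiles (2), then for independent uniform labels*
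$$\sum_{i\le K+1}\mathbb E\big[c_i(g,x)\,\mathbf 1[i\text{ is marked},\ \sigma\ne0]\big]\ge\tfrac23\beta\,\big(\Delta-(K+2)\theta\big)_+.$$

*Proof.* At any conflict, two of the $K+1$ agents share a nearest facility. So the $K+1$ costs sum to at least $\Delta-\theta$.

Each label vector with $i$ marked and $\sigma\ne0$ arises from exactly one conflict by changing $z_i$. Each conflict gives $|\Gamma|-1$ such vectors. By (1), the change lowers $c_i$ by at most $\theta$. The sum is thus at least $(|\Gamma|-1)\frac{\beta}{|\Gamma|}(\Delta-\theta-(K+1)\theta)$. It is also nonnegative. ∎

## 4 Lower Bounds for Uniform Peaks

Throughout this section peaks are uniform and $n>K\ge4$.

**Theorem 1.** *Let $s=\lceil\log_2(\lfloor K/2\rfloor+1)\rceil\ge2$. There is a constant $C$, depending only on $K$, such that for every $0<\eta\le1/4$ some network $f$ has*
$$\mathrm{rgt}(f)\le\eta\qquad\text{and}\qquad\mathrm{rep}(f)\ge n^{-3}\exp\big(-C\log^{1/s}(1/\eta)\big).$$

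**Theorem 2.** *If $4\le\log_2(1/\eta)\le2^{\lfloor K/2\rfloor}$, then some network $f$ has*
$$\mathrm{rgt}(f)\le\eta\qquad\text{and}\qquad\mathrm{rep}(f)\ge\frac1{352\,n^3\log_2^4(1/\eta)}.$$

For example, with $K=n-1$ and $n\ge7$, a network can have regret at most $2^{-n}$ and repair cost $\Omega(n^{-7})$. Both theorems follow from one construction.

**Lemma 4.** *If $K\ge2k-2$ and $\Gamma^k$ has a corner-free set of density $\beta>0$, then some network has regret at most $1/|\Gamma|$ and repair cost at least $\beta/(2\cdot4^{k-1}n^3)$.*

*Proof.* **The mechanism.** Take a large integer $Q$ and put $\theta=1/Q$. Read the labels from the reports as $z_i=\lfloor Q|\Gamma|x_i\rfloor\bmod|\Gamma|$, and define $\bar x_i$ by (2). The labels are independent, uniform, and independent of $\bar x$.

Agents $1,\dots,k$ are *clients*. Agents $k+1,\dots,K+1$ are *dictators*, and each receives a facility at her report. All other agents are ignored. This leaves $k-1$ *spare* facilities $s_1,\dots,s_{k-1}$.

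The sorted reports $a_1\le\dots\le a_{k-1}$ of the first $k-1$ dictators are the *fences*. They cut $[0,1]$ into regions $[0,a_1),[a_1,a_2),\dots,[a_{k-1},1]$, numbered $1,\dots,k$. Let $y_1\le\dots\le y_k$ be the clients' reports, and put $h_j=\#\{i:y_i<a_j\}-j$. The spares are placed as follows.

1. If some $h_j>0$, then $s=(y_2,\dots,y_k)$.
2. If all $h_j\le0$ and some $h_j<0$, then $s=(y_1,\dots,y_{k-1})$.
3. Otherwise every region holds one client, and we call the profile *balanced*. Let $\ell$ be the last region whose client is unmarked, with $\ell=k$ at a conflict. For $j<\ell$, put $s_j=y_j$ if the client in region $j$ is marked, and $s_j=a_j$ if not. For $j\ge\ell$, put $s_j=y_{j+1}$.

In all three cases $y_j\le s_j\le y_{j+1}$. Call this mechanism $f$.

**Interval regret.** We show that the integrand of $\overline{\mathrm{rgt}}_i(f)$ vanishes whenever the peaks are distinct and there is no conflict. This is clear for ignored agents and for agents with zero cost. Clients cannot move the dictators' facilities. It remains to examine the spares available to a client who has no facility at her peak.

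In case 1 she is the leftmost client. Let $b$ be the first fence or other client to her right. There is a facility at $b$. If she reports below $b$, she stays leftmost and no $h_j$ decreases, so the spares do not move. If she reports $b$ or more, then all clients, and hence all spares, are at $b$ or beyond. The interval of every spare thus lies in $[b,1]$.

In case 2 she is the rightmost client. Let $b$ be the first fence or other client to her left. A report above $b$ increases no $h_j$ and leaves the spares unchanged. A report of at most $b$ puts all spares in $[0,b]$. Again no interval comes closer to her than the facility at $b$.

In case 3 she is unmarked, and lies in some region $p$. We claim that, whatever she reports,
$$s_j\le a_{p-1}\quad(j<p),\qquad s_j\ge a_p\quad(j\ge p).\tag{3}$$
A report in region $p$ leaves her unmarked and the profile balanced. Then $\ell\ge p$, and rule 3 gives (3). A report in an earlier region triggers rule 1, which omits one of the $p$ clients now to the left of region $p$. A report in a later region triggers rule 2, which omits one of the $k-p+1$ clients now to its right. Both give (3). The fences bounding her region already carry facilities, so no interval offers her anything closer.

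Hence $\overline{\mathrm{rgt}}_i(f)\le\beta/|\Gamma|$. This is strictly below $1/|\Gamma|$, because the set of all zero-sum vectors is not corner-free.

**Repair cost.** Suppose that $\bar x$ is balanced and $\Delta(\bar x)>\theta$. Then $x$ is balanced for all labels, and when $\sigma\ne0$ every marked agent has zero cost under $f$. Lemma 3 gives
$$n\cdot\mathrm{rep}(f)\ge\tfrac23\beta\;\mathbb E\big[\mathbf 1[\bar x\text{ is balanced}]\,(\Delta(\bar x)-(K+2)\theta)_+\big].$$
As $Q\to\infty$, the expectation tends to $\mathbb E[\mathbf 1[x\text{ is balanced}]\,\Delta(x)]$.

The order of uniform points is independent of their spacings. Clients and fences alternate with probability $\binom{2k-1}{k}^{-1}\ge4^{-(k-1)}$. Also $\Pr[\Delta>t]=(1-Kt)_+^{K+1}$, so $\mathbb E\Delta=1/(K(K+2))>n^{-2}$. For large $Q$ we obtain $\mathrm{rep}(f)>\beta/(2\cdot4^{k-1}n^3)$. Lemma 1 now supplies the network. ∎

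*Proof of Theorems 1 and 2.* For Theorem 1, combine Lemmas 4 and 2(a), with $k=\lfloor K/2\rfloor+1$ and $N=\lceil1/\eta\rceil$.

For Theorem 2, let $m=2^{k-1}$ be the least power of two that is at least $\log_2(1/\eta)$. Then $k\ge3$ and $2k-2\le K$. Lemmas 4 and 2(b) give regret at most $2^{-m}\le\eta$ and repair cost at least $1/(22km^3n^3)$. Finally, $k\le m<2\log_2(1/\eta)$. ∎

A randomized mechanism that is strategy-proof in expectation satisfies (1) for expected costs, and the pigeonhole step of Lemma 3 holds for each of its outcomes. Both theorems therefore remain true when Definition 1 allows such mechanisms.

## 5 Lower Bounds for Social Cost

The networks of Section 4 are hard to repair, but we have not claimed that they have low social cost. We next show that the same obstruction affects the optimal value of the training problem. Call $\mathcal D$ *nearly independent* if it has full support and its density with respect to some product distribution lies in $[1/2,2]$.

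**Theorem 3.** *Let $k\ge3$, $K=2k-1$ and $n=24k$. Suppose that $\Gamma^k$ has a corner-free set of density $\beta>0$, and that $|\Gamma|\ge8$. Then there are a nearly independent distribution and a network $f$ with $\mathrm{rgt}(f)\le1/|\Gamma|$ such that every deterministic mechanism $g$ with zero regret has*
$$\mathrm{sc}(g)\ge\mathrm{sc}(f)+\frac{\beta}{10^5k^3}.$$

By Lemma 2(a), regret $\eta$ can gain $\exp(-O(\sqrt{\log(1/\eta)}))$ when $K=5$ and $n=72$. The distribution depends on $\eta$. By Lemma 2(b), regret $2^{-2^{k-1}}$ can gain $\Omega(k^{-4}2^{-k})$.

*Proof.* We work on $[0,100k]$ with total cost, and normalize at the end. Put $\epsilon=1/(2k)$. Constants in $O(\theta)$ may depend on $k$ and $\Gamma$, but not on $g$.

**The distribution.** Split the interval into $k$ *towns* of length 100, with centers $o_j$. Town $j$ contains:

- a client, agent $j$, at $o_j-d_j$, where $d_j\in\{6,8\}$;
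- 22 agents at $o_j$, one of whom is agent $k+j$;
- one *outlying* agent at $o_j+7$.

Agents $1,\dots,2k$ receive independent uniform labels and are displaced from these nominal positions as in (2). Given the labels, the $d_j$ are independent. The probability that $d_j=8$ is $(1+\epsilon)/2$ if client $j$ is marked, and $(1-\epsilon)/2$ otherwise. The conditional mean of $d_j$ is thus $7\pm\epsilon$. The resulting profiles form a finite product set, the *grid*.

Finally, each peak is independently replaced by a uniform point with probability $\theta$. Let $\mathcal D_0$ be the product distribution obtained by using fair $d_j$ instead. The density with respect to $\mathcal D_0$ lies between $(1-\epsilon)^k\ge1/2$ and $(1+\epsilon)^k\le2$.

**The network.** On the grid, put a facility at every center. Let $\ell$ be the last town with an unmarked client, with $\ell=k$ at a conflict. Send the $k-1$ spares, in order, to the towns other than $\ell$. A spare goes to the client's nominal position if she is marked, and to $o_j+7$ otherwise. Extend the mechanism by multilinear interpolation, keeping it constant beyond the extreme grid values in each coordinate. Unlabeled agents then have no influence.

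Suppose that client $p$ is unmarked at a grid profile. For every grid report of hers we have $\ell\ge p$. So spares $j<p$ stay in earlier towns, and spares $j\ge p$ stay to the right of $o_p$. Interpolation preserves these bounds, so she has no profitable misreport. Outside conflicts, every labeled agent other than an unmarked client has cost at most $\theta$. The regret is therefore at most $8\beta/|\Gamma|+O(\theta)$.

Outside conflicts, the total cost is $7+7\cdot\#\{\text{marked clients}\}+\sum_{j\text{ unmarked}}d_j+O(\theta)$. A conflict adds $d_k-7$ to this expression. The expected total cost is thus
$$C^*+\epsilon\beta/|\Gamma|+O(\theta),\qquad\text{where }C^*=7+k\big(7-\epsilon(1-\beta)\big).\tag{4}$$

**One town.** Consider any outcome. Let a town contain $r$ facilities. Let $c$, $a$ and $b$ be the distances to the nearest facility from the nominal positions of its client, center and outlying agent. Put $T=22a+b+c+7(r-2)$. There are $2k-1$ facilities, so the total cost at a grid profile is $7+\sum_jT_j+O(\theta)$. We claim that
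$$T\ge a+\phi_d(c),\qquad\text{where }\phi_d(c)=\begin{cases}7+c&c\le d-1,\\ \max(c,d)&c>d-1.\end{cases}\tag{5}$$
Note that $\phi_d(c)\le7+c$ always. If $a\ge1$, then $T\ge22a+c-14\ge a+7+c$.

Suppose that $a<1$. Then the town has a facility at distance $a$ from its center. Having $b<7-a$ requires another one to the right, and having $c<d-a$ requires another one to the left. Hence $T\ge21a+c+7\cdot\mathbf 1[c<d-a]$. If the indicator is 1, this gives (5). Otherwise $c\ge d-a>d-1$, and $21a+c\ge a+\max(c,d)$. This proves (5).

**Zero regret.** Every grid profile has positive probability, so a zero-regret mechanism $g$ satisfies (1) on the grid. Fix the labels and all distances except $d_j$. Let $c^{(6)}$ and $c^{(8)}$ be the two values of $c$ in town $j$, and let $\bar c$ be their conditional mean. They differ by at most $2+2\theta$.

If $c^{(8)}<1$, then $c^{(6)}\le5$, and the mean of $\phi$ is $7+\bar c$. Otherwise $\phi_d(c^{(d)})\ge\max(c^{(d)},d)$ for both values of $d$. So the mean of $\phi$ is at least
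$$\min\{7+\bar c,\ \max(\bar c,7\pm\epsilon)\}.$$
This is at least $7-\epsilon$ for an unmarked client, and at least $7+\epsilon\bar c/8$ for a marked one.

The term $a$ in (5) is the cost of agent $k+j$, up to $\theta$. Summing over towns, the expected total cost of $g$ is at least
$$C^*+\frac\epsilon8\sum_{i\le2k}\mathbb E\big[c_i(g,x)\mathbf 1[i\text{ is marked}]\big]-O(\theta),$$
where the expectation is over the grid. Under $\mathcal D_0$ the labels are independent of the $d_j$, so Lemma 3 applies with $\Delta\ge6$. Passing back from $\mathcal D_0$ loses at most a factor 2. The sum is therefore at least $2\beta-O(\theta)$.

Comparing with (4), the advantage is at least $\epsilon\beta/4-\epsilon\beta/8-O(\theta)=\beta/(16k)-O(\theta)$. Divide lengths by $100k$ and total cost by $24k$. Taking $\theta$ small and approximating uniformly by a network completes the proof. ∎

## 6 Linear Repair for a Single Facility

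We now show that the behavior in Section 4 requires more than one facility. Let $\mathcal M_{GM}$ be the class of generalized median rules $\min_{S\subseteq[n]}\max\{a_S,\max_{i\in S}x_i\}$, with $a_S\in[0,1]$. These rules are strategy-proof [Moulin, 1980], and are the ones that the MoulinNet architecture of Golowich *et al.* parametrizes.

**Theorem 4.** *Let $K=1$ and let peaks be uniform. Every continuous mechanism $f$ satisfies*
$$\inf_{g\in\mathcal M_{GM}}\mathbb E|f-g|\le405\,n^2\sum_i\mathrm{rgt}_i(f).$$

We need an inequality on the subsets of $[P]$, where $P\ge n$. The first $n$ elements are *agents* and the rest are *phantoms*. Put $L=P+1$ and $\pi(Z)=|Z|!\,(P-|Z|)!/L!$. For an edge $e=(Z,Z+i)$ with $i\notin Z$, write
$$u=|Z|+1,\quad v=L-u,\quad p_e=\pi(Z)+\pi(Z+i),\quad\nabla_eH=H(Z+i)-H(Z).$$
Then $\pi(Z)=p_ev/L$ and $\pi(Z+i)=p_eu/L$. Let $w_e=5np_euv/L^2$ if $i$ is an agent, and $w_e=8p_eu^2v^2/L^3$ if $i$ is a phantom.

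**Lemma 5.** *For every $H:2^{[P]}\to\mathbb R$ there is a nondecreasing $M$ with $\sum_Z\pi(Z)(H-M)(Z)^2\le\sum_ew_e(-\nabla_eH)_+^2$.*

*Proof.* Let $M$ minimize the left side, and call the minimum $R$. For a flow $\varphi$ on the upward edges, let $\operatorname{div}\varphi$ be outflow minus inflow. The optimality conditions give $\sum\pi(H-M)M=0$, and $\pi(H-M)=\operatorname{div}\varphi$ for some $\varphi\ge0$.

Define $\gamma_1=1$ and $\gamma_{u+1}=\gamma_u(2u+1)/(2v-1)$. Among nonnegative flows with this divergence, choose $\varphi$ to minimize $\sum_e\varphi_e^2/\gamma_u$. The optimality conditions for this problem give $\varphi_e=\gamma_uJ_e$, where $J_e=(\nabla_e\psi)_+$ for some function $\psi$. We have
$$R=-\sum_e\varphi_e\nabla_eH\qquad\text{and}\qquad R=\sum_Z\frac{(\operatorname{div}\varphi(Z))^2}{\pi(Z)}.$$
By the first identity and Cauchy–Schwarz, it suffices to prove $R\ge\sum_e\varphi_e^2/w_e$.

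Expand the second identity. The squared terms give $\sum_eD_uJ_e^2$, where $D_u=\gamma_u^2L^2/(p_euv)$. Every mixed term belongs to one square $\{Z,Z+i,Z+j,Z+i+j\}$. Let $a,b$ be the values of $J$ on its lower edges, and let $a',b'$ be the values on the respective parallel edges. With $u,v$ taken from the lower edges, the mixed terms of this square sum to
$$\frac{2\gamma_u\gamma_{u+1}}{\pi(Z+i)}(a-a')(b-b')-\frac{2D_u}{2v-1}ab-\frac{2D_{u+1}}{2u+1}a'b'.$$
The first term is nonnegative. Indeed, $\nabla\psi$ changes by the same amount across both pairs of parallel edges, and the positive part is monotone.

Call the set of all edges leaving a vertex, or of all edges entering it, a *star*. Every edge lies in two stars, of sizes $v$ and $u$, and $D$ is constant on a star. Give each star half of the squared terms of its edges. With $q$ denoting the size of a star, we obtain
$$R\ge\sum_{\text{stars}}D\cdot\frac{(q+\frac12)\sum J_e^2-(\sum J_e)^2}{2q-1}.$$

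Put $\omega_e=1+1/(4n)$ on agent edges and $\omega_e=1$ on phantom edges. A star has at most $n$ agent edges, so $(\sum J_e)^2\le(q+\frac14)\sum J_e^2/\omega_e$. In each star, the coefficient of $DJ_e^2$ is therefore at least $1/(10n)$ for an agent edge and at least $1/(8q)$ for a phantom edge. Adding over the two stars gives $1/(5n)$ and $L/(8uv)$, respectively. The resulting bound is exactly $\sum_e\varphi_e^2/w_e$. ∎

*Proof of Theorem 4.* **Level sets.** Put $r=\sum_i\mathrm{rgt}_i(f)$. By continuity, the locations that agent $i$ can obtain form an interval $[a_i,b_i]$ depending on $x_{-i}$. Her best location is $f_i^*=\mathrm{med}(a_i,x_i,b_i)$, and $\mathrm{rgt}_i=\mathbb E|f-f_i^*|$.

Draw an independent uniform $t\in(0,1)$. Put $S=\{i:x_i>t\}$, $F=\mathbf 1[f>t]$ and $F_i=\mathbf 1[f_i^*>t]$, so that $\Pr[F\ne F_i]=\mathrm{rgt}_i$. Let $G=G_S(t)=\Pr[F=1\mid S,t]$. Given $S$ and $t$, the peaks are independent and $F_i$ does not depend on $x_i$. The Efron–Stein inequality gives
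$$\mathbb E[G(1-G)]\le r.\tag{6}$$

For $i\notin S$, redraw $x_i$ above $t$. If this changes $F$ from 1 to 0, then $a_i\le t$, and so $F_i=0\ne F$ at the original profile. Hence
$$\mathbb E\big[\mathbf 1[i\notin S]\,(G_S(t)-G_{S+i}(t))_+\big]\le\mathrm{rgt}_i.\tag{7}$$

For $t<t'$, the difference $G_S(t')-G_S(t)$ is at most the total variation distance between the two conditional laws of $x$. Each coordinate contributes $(t'-t)/t'$ or $(t'-t)/(1-t)$. So $G_S(t)-n\log\frac t{1-t}$ is nonincreasing.

Let $\Psi(p)=3p^2-2p^3$ and $H_S=\Psi(G_S)$. Since $0\le\Psi'\le3/2$ on $[0,1]$, the function $H_S(t)-\frac32n\log\frac t{1-t}$ is also nonincreasing. An increment of $H_S$ is thus at most the integral of its almost-everywhere derivative, and
$$H_S(t')-H_S(t)\le\int_t^{t'}\frac{n\,\Psi'(G_S(\tau))}{\tau(1-\tau)}\,d\tau.\tag{8}$$
We have $\Psi'(p)=6p(1-p)$ and $p-\Psi(p)=p(1-p)(1-2p)$. So (6) gives $\mathbb E\,\Psi'(G)^2\le9r$ and $\mathbb E(F-H_S(t))^2\le5r/4$.

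**Adding phantoms.** Draw further independent uniform points $x_{n+1},\dots,x_P$, and put $Z=\{i\le P:x_i>t\}$. This set has law $\pi$. Let $\bar H(Z)=\mathbb E[H_S(t)\mid Z]$. As $P\to\infty$ the fraction $|Z|/P$ tends to $1-t$. By martingale convergence, $\bar H(Z)\to H_S(t)$ in $L^2$.

Fix an edge $e=(Z,Z+i)$. Given its lower or upper end, $t$ is distributed as the $u$-th or $(u+1)$-th largest of $L$ uniform points, respectively. These two order statistics enclose $\tau$ with probability $\binom Lu(1-\tau)^u\tau^v$. Given only that the set is one of the two ends, $t$ has density $\frac{uv}{L}\binom Lu(1-\tau)^{u-1}\tau^{v-1}$. We write $\mathbb E[\,\cdot\mid e]$ for this conditioning. For any fixed $S'\subseteq[n]$, (8) gives
$$\mathbb E[H_{S'}(t)\mid Z]-\mathbb E[H_{S'}(t)\mid Z+i]\le\frac{nL}{uv}\,\mathbb E[\Psi'(G_{S'}(t))\mid e].\tag{9}$$

Apply Lemma 5 to $\bar H$. By (9) and Jensen's inequality, each phantom direction contributes at most $(8n^2/L)\,\mathbb E\,\Psi'(G)^2$. Together they contribute at most $72n^2r$.

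For an agent edge, $|\nabla_e\bar H|\le1$ and (9) give
$$(-\nabla_e\bar H)_+^2\le\tfrac32\,\mathbb E[(G_S-G_{S+i})_+\mid Z]+\frac{3nL}{2uv}.$$
Here $w_e\le5n\pi(Z)$. By (7), the agent directions contribute at most $\frac{15}2nr+\frac{15}2n^3/L$.

So some nondecreasing $M$ has $\mathbb E(\bar H-M)^2\le80n^2r+o(1)$. Put $B=\mathbf 1[M>1/2]$. Then
$$\Pr[F\ne B(Z)]\le4\big(\sqrt{5r/4}+\sqrt{80n^2r}\big)^2+o(1)\le405n^2r+o(1).$$

Define $g=\min\{\max_{i\in T}x_i:B([P]\setminus T)=0\}$, with $\max\emptyset=0$ and $\min\emptyset=1$. Then $g>t$ exactly when $B(Z)=1$, so $\mathbb E|f-g|=\Pr[F\ne B(Z)]$. Fix the phantom points at values that do no worse than average. This turns $g$ into a generalized median rule, and letting $P\to\infty$ proves the theorem. ∎

## 7 Conclusion

With four or more facilities and more agents than facilities, expected ex post regret gives no polynomial guarantee of closeness to a strategy-proof mechanism, even for uniform peaks. Our networks are constructed rather than trained, and their width is unrestricted. The results therefore do not show that the particular networks of Golowich *et al.* are hard to repair. They show that a polynomial guarantee would have to use more than regret, for example a bound on network size.

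The cases $K=2$ and $K=3$ remain open. So do the exact rate for fixed $n$ and $K$, and whether the social cost gap of Theorem 3 can occur with independent peaks.
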